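# Sharp Thresholds for Bivariate Density Estimation with Randomly Truncated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(Y,X)$ be observed only when $Y$ exceeds an independent truncation variable with continuous distribution function $G$, where $G(Y)>0$ a.s. Gürler and Prewitt (2000) gave bias and variance formulas for the product-limit kernel estimator of the density of $(Y,X)$ when $G(Y)$ is bounded away from zero. We determine how far these formulas extend, at a point where the density is continuous and positive. Let the bandwidths satisfy $nb_xb_y\asymp n^\gamma$, $0<\gamma<1$, and put $Q(t)=P(G(Y)\le t)$. The two formulas hold together if and only if $Q(t)=o(t^\gamma)$. Otherwise no estimator, even with $G$ known, has the stated variance and satisfies the bias formula locally uniformly. The corresponding mean squared error about the smoothed density can be attained locally uniformly if and only if $Q(t)=o(t^{\gamma/(2-\gamma)})$. It is then attained by deleting the observation with the smallest $Y$. For locally smooth densities and the usual bandwidths, this one deletion gives the local minimax rate for every such $G$, whereas the original estimator can lose a power of $n$ in mean squared error.

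*AMS subject classifications:* 62G07, 62G20, 62N02.

*Key words and phrases:* left truncation, kernel density estimators, minimax lower bounds, bias–variance trade-off.

## 1. INTRODUCTION

In delayed entry studies a lifetime $Y$ and a covariate $X$ are recorded only if $Y$ exceeds an entry time $T$. The same scheme, or its mirror image, describes flux limited surveys in astronomy and registries with reporting delays. If $T$ has distribution function (d.f.) $G$, an individual is sampled with probability $G(Y)$. Short lifetimes are therefore rarely seen. Their total mass must still be estimated, because it enters the normalization of the density at every point.

Gürler and Prewitt (2000) estimate the density $f$ of $(Y,X)$ by smoothing Gürler's (1997) bivariate version of the Lynden-Bell (1971) estimator. Call their estimator $f_n$, and let $\theta_n$ be the convolution of $f$ with the scaled kernel. Apart from the Taylor expansion of $\theta_n$, their Theorem 3 states that

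$$
Ef_n=\theta_n+O\Big(\frac1{nb_xb_y}\Big),\qquad
\operatorname{Var}f_n\sim\frac{\alpha f(y,x)}{G(y)\,nb_xb_y}\iint K^2, \tag{1.1}
$$

where $\alpha=P(T\le Y)$; see also Prewitt and Gürler (1999). They assume that the support of $T$ begins strictly before that of $Y$, so that

$$Q(t)=P(G(Y)\le t)$$

vanishes near zero. This fails when the two supports have a common origin, as in the exponential model of their simulations.

Without such a gap, most of the theory concerns weak or almost sure convergence. Woodroofe (1985) proved weak convergence of the Lynden-Bell process when $E[1/G(Y)]<\infty$ and showed that it can fail otherwise. Stute (1993) and Arcones and Giné (1995) obtained almost sure representations under stronger integrability conditions, the latter with an application to density estimation. Stute and Wang (2008) treated Lynden-Bell integrals under Woodroofe's condition, which implies $Q(t)=o(t)$. The instability caused by small risk sets is also well known. Strzalkowska-Kominiak and Stute (2010) bounded the probability of empty inner risk sets. Lai and Ying (1991) omitted the factors of the product whose risk sets fall below a chosen threshold, and Stute and Wang (2008) added one to each risk set in the product.

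We ask how far (1.1) extends, both for $f_n$ and for arbitrary estimators. We assume that $G$ is continuous, that $G(Y)>0$ a.s., and that $f$ is continuous and positive at $(y,x)$. For $nb_xb_y\asymp n^\gamma$, $0<\gamma<1$, there are two different thresholds, both beyond Woodroofe's condition.

* The pair of formulas (1.1) holds exactly when $Q(t)=o(t^\gamma)$. No other estimator extends this range if the bias formula is required locally uniformly.
* If only the mean squared error about $\theta_n$ is required, again locally uniformly, the exact range is $Q(t)=o(t^{\gamma/(2-\gamma)})$. All of it is reached by deleting the observation with the smallest $Y$ before computing $f_n$.

The deletion needs no tuning and no knowledge of $G$. Its optimality needs no regularity of $Q$. In the exponential model of Gürler and Prewitt it also halves, asymptotically, the variance integrated over a half-plane $\{y\le b\}$.

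The upper bounds use the martingale approach to product-limit estimators; see Keiding and Gill (1990) for truncated data. The lower bounds use the van Trees method (Gill and Levit, 1995) and the argument of Chapman and Robbins (1951). Derumigny and Schmidt-Hieber (2023) developed the latter, with several alternatives, into a general tool for bias–variance trade-offs. Slow rates caused by small sampling probabilities are familiar from inverse probability weighting (Khan and Tamer, 2010).

Section 2 gives the moments of the two estimators. Section 3 contains the lower bounds and the thresholds, and Section 4 gives examples. The longer proofs are in the Appendix.

## 2. PRELIMINARIES AND THE MOMENTS OF THE ESTIMATORS

Let $(Y,X)$ have law $F$ and density $f$ on $\mathbb R^2$. Let $F_Y$ be the d.f. of $Y$, and put $S=1-F_Y$ and $\Lambda=-\log S$. Let $T$ be independent of $(Y,X)$. We observe i.i.d. triples $(T_i,Y_i,X_i)$, $i\le n$, from the conditional law given $T\le Y$. The following are assumed throughout.

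**(A1)** $G$ is continuous and $G(Y)>0$ a.s.

**(A2)** $f$ is continuous and positive at the fixed point $(y,x)$.

**(A3)** $K$ is bounded, vanishes off $[-1,1]^2$ and has integral one. The bandwidths satisfy $b_x,b_y\to0$ and $nh\to\infty$, where $h=b_xb_y$.

Define

$$
W(u)=\alpha^{-1}\int_{-\infty}^uG\,dF_Y,\qquad C(u)=\alpha^{-1}G(u)S(u),\qquad R(u)=\#\{i:T_i<u\le Y_i\}.
$$

Then $W$ is the d.f. of $Y_1$, and $R(u)$ is binomial with parameters $n$ and $C(u)$. With $K_n(u,v)=h^{-1}K((y-u)/b_y,(x-v)/b_x)$, the estimator of Gürler and Prewitt is

$$
f_n=\sum_i\frac{S_n(Y_i-)}{R(Y_i)}K_n(Y_i,X_i),\qquad S_n(u)=\prod_{Y_i\le u}\Big(1-\frac1{R(Y_i)}\Big). \tag{2.1}
$$

Let $\tau=\min_iY_i$. We write $\tilde f_n$ and $\tilde S_n$ for (2.1) computed from the $n-1$ triples with $Y_i>\tau$. Put

$$
\theta_n=\theta_n(F)=\int K_n\,dF,\qquad \omega_n=\omega_n(F)=\frac1n\int K_n^2\,\frac\alpha G\,dF .
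$$

Then $\theta_n\to f(y,x)$, and $\omega_n$ is asymptotic to the variance in (1.1). In particular $\omega_n\asymp1/(nh)$ and $1/n=o(\omega_n)$.

The left tail enters through

$$
m(t)=\int\min\Big(1,\frac tG\Big)dF_Y,\qquad m_n=m(1/n),\qquad r_n=\int\min\Big(F_Y,\frac1{nG}\Big)dF_Y,
$$

and

$$
v_n=\int_{-\infty}^y e_n(C)\,d\Lambda,\qquad e_n(p)=E\big[N^{-1}I(N>0)\big],\quad N\sim\mathrm{Bin}(n,p).
$$

We have $m_n\ge1/n$, and $r_n\le m_n\to0$ by (A1).

Local uniformity refers to the neighborhood

$$\mathcal N=\{F':\ F'\text{ has a density }f'\text{ with }f/2\le f'\le2f\},$$

with $G$ held fixed. Over $\mathcal N$, each of $F_Y,S,\alpha,W,C,m,r_n,\omega_n$ stays within a factor 4 of its value at $F$.

By (A2) we may fix $s<y<b$ with $W(s)>0$ and $S(b)>0$. The constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, on $u\le b$, or on the member of $\mathcal N$. All bounds are for large $n$. Put $Z=S_n/S$ and $\tilde Z=\tilde S_n/S$.

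**LEMMA 1.** *Let $t_n$ solve $nt\,m(t)=1$, and put $\rho_n=m(t_n)$. Then $t_n\le n^{-1/2}$ and $\rho_n^2/2\le r_n\le\rho_n^2$. For $0<\gamma<1$,*

$$
m(t)=o(t^\gamma)\iff Q(t)=o(t^\gamma),\qquad r_n=o(n^{-\gamma})\iff Q(t)=o(t^{\gamma/(2-\gamma)}).
$$

**LEMMA 2.** *Uniformly in $u\le b$ and on $\mathcal N$,*

$$0\le EZ(u)-1\lesssim m_n,\qquad E(Z(u)-1)^2\lesssim m_n,\qquad E(\tilde Z(u)-1)^2\lesssim r_n.$$

**LEMMA 3.** $\operatorname{Var}Z(s)\sim\int_{-\infty}^se_n(C)\,d\Lambda$.

**LEMMA 4.** *Write $f_n=\theta_nZ(s)+\xi$. Uniformly on $\mathcal N$,*

$$E\xi^2=(1+o(1))\omega_n,\qquad E\xi=O(1/n),\qquad E[Z(s)\xi]=O(1/n).$$

*The same holds for $\tilde f_n$ with $\tilde Z$ in place of $Z$.*

*Proofs.* See Appendix.

**THEOREM 1.** *Assume (A1)–(A3).*

(i) *Uniformly on $\mathcal N$, $|Ef_n-\theta_n|\lesssim m_n$. At $F$,*

$$\operatorname{Var}f_n\sim\omega_n+f(y,x)^2v_n,$$

*where*

$$Q(1/n)-Q(1/(2n))\lesssim v_n\lesssim m_n. \tag{2.2}$$

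(ii) *Uniformly on $\mathcal N$,*

$$E(\tilde f_n-\theta_n)^2=(1+o(1))\,\omega_n+O(r_n).$$

*Proof.* By (5.1) below, $e_n(p)\asymp\min(np,1/(np))$. Since $C\asymp G$ on $(-\infty,b]$ and $G(s)>0$, this gives (2.2). It also shows that $(s,y]$ contributes $O(1/n)$ to $v_n$. The remaining statements follow by inserting Lemmas 2 and 3 into Lemma 4. ∎

## 3. LOWER BOUNDS AND THE TWO THRESHOLDS

An estimator in this section is any measurable function of the data. It may depend on $G$ and on the center $F$ of $\mathcal N$.

**THEOREM 2.** *Assume (A1)–(A3). There are constants $c,c_0>0$ such that the following hold for every sequence of estimators $\hat\theta_n$.*

(i) *We have*

$$\sup_{F'\in\mathcal N}\Big\{E_{F'}\big(\hat\theta_n-\theta_n(F')\big)^2-\omega_n(F')\Big\}\ge c\,r_n-o(\omega_n).$$

(ii) *Let $\beta_n=\sup_{\mathcal N}|E_{F'}\hat\theta_n-\theta_n(F')|$. Suppose that, along a subsequence, $0<z_n\le t_n$ and $m(z_n)\ge c_0\beta_n$. Then $\operatorname{Var}_F\hat\theta_n\ge c\,m(z_n)/(nz_n)$ for large $n$ in that subsequence. If also $\beta_n^2=o(\omega_n)$, then*

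$$\operatorname{Var}_F\hat\theta_n\ge(1-o(1))\,\omega_n+c\,\frac{m(z_n)}{nz_n}.$$

*Proof.* See Appendix.

Part (i) matches Theorem 1(ii). Both parts keep the coefficient one in front of $\omega_n$, which allows us to settle the boundary cases of the next theorem.

**THEOREM 3.** *Assume (A1)–(A3) and $nb_xb_y\asymp n^\gamma$ with $0<\gamma<1$.*

(I) *The following are equivalent.*

* (a) *$Q(t)=o(t^\gamma)$ as $t\downarrow0$.*
* (b) *$\operatorname{Var}_Ff_n\sim\omega_n$.*
* (c) *Some sequence of estimators has $\beta_n=O(1/(nb_xb_y))$ and $\operatorname{Var}_F\hat\theta_n\le(1+o(1))\omega_n$.*

*When they hold, $f_n$ satisfies (c), and hence (1.1).*

(II) *The following are equivalent.*

* (a) *$Q(t)=o(t^{\gamma/(2-\gamma)})$ as $t\downarrow0$.*
* (b) *$E(\tilde f_n-\theta_n)^2\sim\omega_n$ uniformly on $\mathcal N$.*
* (c) *Some sequence of estimators has $E(\hat\theta_n-\theta_n)^2\le(1+o(1))\omega_n$ uniformly on $\mathcal N$.*

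*Proof.* (I) Under (a), Lemma 1 gives $m_n=o(\omega_n)$. By Theorem 1(i), $f_n$ then satisfies (b) and (c).

Under (b), Theorem 1(i) gives $Q(1/n)-Q(1/(2n))=o(n^{-\gamma})$. Sum this over $n,2n,4n,\dots$ and use $Q(0+)=0$. We get $Q(1/n)=o(n^{-\gamma})$, and (a) follows by monotonicity.

Suppose that (c) holds, with $\beta_n\le Bn^{-\gamma}$ for some $B>0$, and that (a) fails. Then there are $\eta>0$ and a sequence of values $z\downarrow0$ with $m(z)\ge\eta z^\gamma$. Fix $q$ with $\eta q^\gamma\ge c_0B$. For each such $z$ take $n=\lceil q/z\rceil$ and $z_n=z$. Then

$$m(z_n)\ge\eta q^\gamma n^{-\gamma}\ge c_0\beta_n,\qquad nz_n\le q+1 .$$

Moreover $nz_nm(z_n)\to0$, so $z_n\le t_n$ eventually, and $\beta_n^2=o(\omega_n)$. Theorem 2(ii) gives $\operatorname{Var}_F\hat\theta_n\ge(1-o(1))\omega_n+c'n^{-\gamma}$ along this subsequence, with $c'>0$. This contradicts (c).

(II) By Lemma 1, (a) says that $r_n=o(\omega_n)$. So (a) implies (b) by Theorem 1(ii). Clearly (b) implies (c), and (c) implies (a) by Theorem 2(i). ∎

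We turn from $\theta_n$ to $f(y,x)$ itself. Suppose that $f$ is $k\ge1$ times continuously differentiable near $(y,x)$. Let $\Omega\subset(s,b)\times\mathbb R$ be a small closed square centered at $(y,x)$ on which $f>0$. Let $B$ be strictly larger than the absolute values of all $k$th order derivatives of $f$ on $\Omega$. Let $\mathcal N_k$ consist of the members of $\mathcal N$ whose densities have continuous $k$th order derivatives bounded by $B$ on $\Omega$.

**COROLLARY.** *Under (A1), (A2) and this smoothness assumption,*

$$\inf_{\hat f}\ \sup_{F'\in\mathcal N_k}E_{F'}\big(\hat f-f'(y,x)\big)^2\asymp n^{-k/(k+1)}+r_n .$$

*The rate is attained by $\tilde f_n$ with a kernel of order $k$ and $b_x=b_y=n^{-1/(2k+2)}$.*

*Proof.* See Appendix.

*Remarks.* (1) *Why one deletion is enough.* Given $\tau$, the remaining triples form a truncated sample from $F$ conditioned on $Y>\tau$. For that law $G(Y)\ge G(\tau)>0$, so the deletion creates a random version of the gap assumed by Gürler and Prewitt. The mass given up is $F_Y(\tau)$. By (5.5) its mean square is at most $8r_n$, an order of error that no estimator can avoid.

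(2) *Moments and convergence in probability.* On $\{\tau\le s\}$ we have $f_n=(1-1/R(\tau))\tilde f_n$. The compensator given in the Appendix and (5.5) yield

$$E[I(\tau\le s)/R(\tau)]\le E\Lambda(\tau\wedge s)\lesssim r_n^{1/2}.$$

Hence $f_n-\tilde f_n=O_P(r_n^{1/2})$. Any loss of rate by $f_n$ thus comes from rare samples in which the first failure has a very small risk set. It affects the mean squared error but not the rate in probability.

(3) *Scope.* The class $\mathcal N_k$ restricts derivatives only near $(y,x)$. Uniform smoothness up to a known finite left endpoint would define a different problem, which is not treated here. For right truncation all results apply after a change of sign, and the largest $Y_i$ is deleted.

## 4. EXAMPLES

*Power tails.* Let $G=F_Y^\kappa$, so that $Q(t)=t^{1/\kappa}$ for $t\le1$. For $\kappa>1$, (2.2) and Lemma 1 give

$$v_n\asymp m_n\asymp n^{-1/\kappa},\qquad r_n\asymp n^{-2/(1+\kappa)}.$$

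Table 1 takes $k=2$ and $b_x=b_y=n^{-1/6}$, so that $\gamma=2/3$. The conditions of Theorem 3 become $\kappa<3/2$ and $\kappa<2$. Woodroofe's condition is $\kappa<1$.

**TABLE 1.** Orders of the mean squared error (MSE) for $f(y,x)$.

| $\kappa$ | Formulas (1.1) | MSE of $f_n$ | Minimax MSE, attained by $\tilde f_n$ |
|---|---|---|---|
| $\kappa<3/2$ | hold | $n^{-2/3}$ | $n^{-2/3}$ |
| $3/2\le\kappa\le2$ | variance formula fails | $n^{-1/\kappa}$ | $n^{-2/3}$ |
| $\kappa>2$ | variance formula fails | $n^{-1/\kappa}$ | $n^{-2/(1+\kappa)}$ |

Since $v_n$ does not involve the bandwidths, no choice satisfying (A3) removes the loss for $\kappa>3/2$.

Replacing $R$ by $R+1$ in the product $S_n$ does not remove it either. The drift in (5.3) becomes $Z\,d\Lambda/(R+1)$, so the bias about $\theta_n$ remains $O(m_n)$ on $\mathcal N$. Theorem 2(ii), with $z_n$ a large multiple of $1/n$, then gives a variance of order at least $n^{-1/\kappa}$.

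*Normal model.* If $(Y,X)$ is bivariate normal and $T$ is normal, then $Q(t)=t^{1/\kappa+o(1)}$ with $\kappa=\operatorname{Var}Y/\operatorname{Var}T$. For $\gamma=2/3$ the two transitions occur at the variance ratios $3/2$ and $2$.

*Exponential model.* In Model 1 of Gürler and Prewitt, without censoring, $Y$ and $X$ are independent standard exponential variables and $T$ is exponential with some rate $\lambda$. Here $Q(t)\asymp t$, so Theorem 3 justifies (1.1) at interior points although there is no gap. The deletion nevertheless changes the leading term of the integrated variance.

**PROPOSITION.** *In this model, under (A3) and for every fixed $b>0$,*

$$
\int_{-\infty}^b\!\int_{\mathbb R}\operatorname{Var}f_n(y,x)\,dx\,dy\ \sim\ 2\int_{-\infty}^b\!\int_{\mathbb R}\operatorname{Var}\tilde f_n(y,x)\,dx\,dy\ \sim\ \frac{\log n}{(1+\lambda)nh}\iint K^2 .
$$

*The same holds with the variances replaced by mean squared errors about $\theta_n(y,x)$.*

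*Proof.* See Appendix.

## 5. APPENDIX

We use the convention $0/0=0$ and write $\|\cdot\|$ for the $L^2$ norm of a random variable. If $N\sim\mathrm{Bin}(n,p)$ with $p>0$, then

$$e_n(p)\asymp\min\Big(np,\frac1{np}\Big),\qquad \Big\|\frac{I(N>0)}N\Big\|\le\frac{\sqrt6}{np}. \tag{5.1}$$

The second bound follows from $N^{-2}\le6/((N+1)(N+2))$ for $N\ge1$. Together with $e_n(p)\le np$, it gives the upper bound for $e_n$. The lower bound follows from $P(N>0)^2\le np\,e_n(p)$. Also, by Cauchy–Schwarz,

$$E\Big|\frac{np\,I(N>0)}N-1\Big|\le e^{-np}+\|N-np\|\,\frac{\sqrt6}{np}\lesssim(np)^{-1/2}. \tag{5.2}$$

Let $\mathcal F_u$ be generated by all the $T_i$ and by those pairs $(Y_i,X_i)$, with their indices, for which $Y_i\le u$. Given the $T_i$, the pairs are independent with laws $F(\cdot\mid Y>T_i)$. Hence $\mu=\sum_i\delta_{(Y_i,X_i)}$ has compensator $R(u)F(du,dv)/S(u)$. Let $M$ be $\mu$ minus its compensator.

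Put $J=I(R>0)$. Let $H(u)$ be either $J(u)$ or $J(u)I(\tau<u)$. Both choices are predictable. Define

$$S^H(u)=\prod_{Y_i\le u}\Big(1-\frac{H(Y_i)}{R(Y_i)}\Big),\qquad Z^H=\frac{S^H}S,\qquad f^H=\int K_nS^H_-\frac HR\,d\mu ,$$

where a subscript minus denotes a left limit. The first choice gives $Z$ and $f_n$. The second gives $\tilde Z$ and $\tilde f_n$, because the deletion leaves $R$ unchanged on $(\tau,\infty)$.

On $(-\infty,b]$ we have $0\le Z^H\le1/S(b)$, and the product rule gives

$$Z^H(u)=1-\int_{(-\infty,u]\times\mathbb R}Z^H_-\frac HR\,dM+\int_{-\infty}^uZ^H(1-H)\,d\Lambda. \tag{5.3}$$

The martingale term has variance $\int_{-\infty}^uE[(Z^H)^2H/R]\,d\Lambda$. We write $D^H(u)=\int_{-\infty}^u(1-H)\,d\Lambda$, so that $D^H(u)\le\Lambda(b)$.

Finally, let $g(p)=G(F_Y^{-1}(p))$. This function is positive and nondecreasing on $(0,1)$.

*Proof of Lemma 1.* The function $t\,m(t)$ is continuous and strictly increasing, and $m(t)\ge t$ for $t\le1$. So $t_n$ exists and $t_n\le n^{-1/2}$. With $\phi=1/(ng)$ and $\rho=\rho_n=1/(nt_n)$, we have

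$$\rho^2=\int_0^1\min(\rho,\phi(p))\,dp,\qquad r_n=\int_0^1\min(p,\phi(p))\,dp .$$

Since $\phi$ is nonincreasing, $p\min(\rho,\phi(p))\le\rho^2$. For $p>\rho$ this forces $\phi(p)<\rho$, so the two integrands agree there. For $p\le\rho$ their difference lies in $[0,\rho-p]$. Thus $0\le\rho^2-r_n\le\rho^2/2$.

Next,

$$Q(t)\le m(t)=t\int_t^\infty Q(z)z^{-2}\,dz.$$

If $Q(z)\le\varepsilon z^\gamma$ for $z\le z_0$, then $m(t)\le\varepsilon t^\gamma/(1-\gamma)+t/z_0$. This proves the first equivalence.

For $\delta=\gamma/(2-\gamma)$ we have $m(t_n)/t_n^\delta=(\rho_nn^{\gamma/2})^{1+\delta}$. Also $t_n\downarrow0$, and $nt_n=1/m(t_n)$ is nondecreasing, so $t_{n+1}/t_n\to1$. By monotonicity of $m$, it follows that $r_n=o(n^{-\gamma})$ if and only if $m(t)=o(t^\delta)$. Now apply the first equivalence with $\delta$ in place of $\gamma$. ∎

*Proof of Lemma 2.* By (5.3),

$$E(Z^H(u)-1)^2\lesssim\int_{-\infty}^bE[H/R]\,d\Lambda+E[D^H(b)^2].$$

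Take $H=J$. Both $E[J/R]=e_n(C)$ and $P(J=0)=(1-C)^n$ are $\lesssim\min(1,1/(nG))$. Hence $E[D^J(b)^2]\lesssim ED^J(b)\lesssim m_n$. Together with (5.3), this proves the first two claims.

Now take $H=JI(\tau<u)$. An individual with $Y_i<u$ is not counted in $R(u)$. A union bound over $i$ therefore gives

$$E[H(u)/R(u)]\le nW(u)\,e_{n-1}(C(u)),\qquad P(\tau<u,R(u)=0)\le nW(u)(1-C(u))^{n-1}.$$

The same quantities are also at most $e_n(C(u))$ and $(1-C(u))^n$, respectively. Since $G$ is monotone, $W\le GF_Y/\alpha=CF_Y/S$. Hence

$$E\frac{H(u)}{R(u)}+P(\tau<u,R(u)=0)\lesssim\frac{\min(1,nW(u))}{nC(u)}\lesssim\min\Big(F_Y(u),\frac1{nG(u)}\Big). \tag{5.4}$$

We have

$$D^H(b)=\Lambda(\tau\wedge b)+\int_{-\infty}^bI(\tau<u,R(u)=0)\,d\Lambda(u).$$

The integral is bounded, so its second moment is $\lesssim r_n$ by (5.4). For the first term, $\Lambda(\tau\wedge b)\lesssim F_Y(\tau)$ and

$$P(F_Y(\tau)>p)=\Big(1-\alpha^{-1}\int_0^pg\Big)^n\le e^{-npg(p/2)/2}\le\min\Big(1,\frac2{np\,g(p/2)}\Big).$$

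Therefore

$$E[F_Y(\tau)^2]\le4\int_0^1\min\Big(\frac p2,\frac1{ng(p/2)}\Big)dp\le8r_n. \tag{5.5}$$

This proves the third claim. The constants depend only on a lower bound for $S(b)$, so they are uniform on $\mathcal N$. ∎

*Proof of Lemma 3.* Put $V=\int_{-\infty}^se_n(C)\,d\Lambda$, so that $V\lesssim m_n\to0$. Let $D=D^J$ and $L=Ze^{-D}$. By (5.3), $L$ is a uniformly bounded martingale with mean one, and for $u\le s$,

$$\operatorname{Var}L(u)=\int_{-\infty}^uE[L_-^2J/R]\,d\Lambda\lesssim V .$$

We claim that $E[|L_-^2-1|J/R]=o(1)\,e_n(C)$ uniformly on $(-\infty,s]$.

Where $nC(u)>1$, Cauchy–Schwarz and (5.1) bound the left side by a multiple of $V^{1/2}/(nC)$. This is $\lesssim V^{1/2}e_n(C)$.

Where $nC(u)\le1$, we have $F_Y(u)\le\varepsilon_n:=Q(1/(nS(s)))\to0$. On $\{\tau\ge u\}$ we have $1\le L(u-)\le1/S(u)$, so this event contributes $\lesssim\varepsilon_ne_n(C)$. The event $\{\tau<u\}$ contributes at most a multiple of

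$$nWe_{n-1}(C)\le(nC)^2F_Y/S\lesssim\varepsilon_ne_n(C).$$

This proves the claim, and so $\operatorname{Var}L(s)\sim V$.

Let $p_0=(1-C)^n$. The inequalities of Minkowski and Cauchy–Schwarz give

$$\operatorname{Var}D(s)\le\Big(\int_{-\infty}^s\sqrt{p_0(1-p_0)}\,d\Lambda\Big)^2\le V\int_{-\infty}^s\frac{p_0(1-p_0)}{e_n(C)}\,d\Lambda .$$

The last integrand is $\lesssim e^{-nC}\max(1,nC)$. This is bounded and tends to zero $\Lambda$-a.e., so $\operatorname{Var}D(s)=o(V)$. Finally,

$$Z(s)=e^{ED(s)}L(s)+L(s)\big(e^{D(s)}-e^{ED(s)}\big).$$

Here $ED(s)\to0$, and the second term has norm $o(V^{1/2})$. ∎

*Proof of Lemma 4.* For large $n$, $K_n(u,v)$ vanishes unless $s<u<b$. Then $f^H=\theta_nZ^H(s)+\xi_1+\xi_2$, where

$$\xi_1=\int K_nS^H_-\frac HR\,dM,\qquad \xi_2=\int K_n(u,v)\,[Z^H(u)H(u)-Z^H(s)]\,F(du,dv).$$

On $[s,b]$ the function $C$ is bounded away from zero, and

$$P(H(u)=0)\le(1-C(u))^n+(1-W(s))^n$$

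is exponentially small. By (5.1) and (5.3), the bracket in $\xi_2$ has norm $O(n^{-1/2})$. Its conditional mean given $\mathcal F_s$ has exponentially small norm. Since $\int|K_n|\,dF=O(1)$, both statements carry over to $\xi_2$. Also $E[\xi_1\mid\mathcal F_s]=0$. As $Z^H(s)$ is bounded and $\mathcal F_s$-measurable, the two $O(1/n)$ bounds follow.

By (5.1), (5.2) and Cauchy–Schwarz, for every $u\le b$ with $C(u)>0$,

$$\Big|nC(u)\,E\Big[Z^H(u)^2\frac{H(u)}{R(u)}\Big]-1\Big|\lesssim\|Z^H(u)-1\|+(nC(u))^{-1/2}+P(\tau\ge u)^{1/2}. \tag{5.6}$$

The last term is absent when $H=J$. By Lemma 2 the right side tends to zero uniformly on $[s,b]$ and on $\mathcal N$. Since $S/C=\alpha/G$,

$$E\xi_1^2=\int K_n^2\,S\,E[(Z^H)^2H/R]\,dF=(1+o(1))\,\omega_n .$$

Together with $E\xi_2^2=O(1/n)=o(\omega_n)$, this completes the proof. ∎

*Proof of Theorem 2.* Let $P$ denote the law of $(Y_1,X_1)$ under $F$, so that $dP=\alpha^{-1}G\,dF$, and write $Pw=\int w\,dP$. For $|w|\le1/3$ let $F_w$ have density

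$$f_w=\frac{(1+w)f}{1+\int w\,dF}.$$

Then $F_w\in\mathcal N$. The likelihood ratio of one observed triple under $F_w$ against $F$ is $(1+w(Y_1,X_1))/(1+Pw)$.

We use two directions with disjoint supports:

$$\psi(u)=I(u\le s)\min(1,t/G(u)),\qquad \zeta=\alpha K_n/G .$$

Put $\Delta=\int\psi\,dF$. Since $\min(1,t/G)$ is nonincreasing and $\psi G\le t$,

$$F_Y(s)\,m(t)\le\Delta\le m(t),\qquad P\psi\le t/\alpha,\qquad P\psi^2\le t\Delta/\alpha. \tag{5.7}$$

Further, $P\zeta=\theta_n$, $P\zeta^2=n\omega_n\asymp1/h$, $\sup|\zeta|\lesssim1/h$ and $\int|\zeta|\,dF\lesssim1$. For $w=a\psi+d\zeta$,

$$\theta_n(F_w)=\frac{\theta_n+d\,n\omega_n}{1+a\Delta+d\int\zeta\,dF}. \tag{5.8}$$

Both parts use the inequality

$$E\Xi^2\ge2E[\Xi U]-EU^2. \tag{5.9}$$

We may assume that $E_F\hat\theta_n^2<\infty$.

(i) Take $t=t_n$. Then $nt\Delta\le1$, and $\Delta^2\asymp r_n$ by Lemma 1. Put $d_n=h(nh)^{-1/4}$. Let $4a$ and $d/d_n$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

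Uniformly over this prior, $|w|\le1/3$, $w=o(1)$ on the support of $\zeta$, $Pw=o(1)$ and $\int w\,dF=o(1)$. In particular $\omega_n(F_w)=(1+o(1))\omega_n$.

The scores of one observation for $a$ and $d$ are the centered versions of $\psi/(1+w)$ and $\zeta/(1+w)$. By (5.7), its information matrix satisfies

$$I_{aa}\lesssim t\Delta,\qquad I_{dd}\le(1+o(1))\,n\omega_n,\qquad I_{ad}=-\frac{P\psi\,P\zeta}{(1+Pw)^2}=O(t).$$

Let $U_a$ and $U_d$ be the derivatives in $a$ and $d$ of the log joint density of parameters and data. Since $d_n^{-2}=o(n^2\omega_n)$, under the joint law we have

$$EU_a^2\le c_1,\qquad EU_d^2\le(1+o(1))\,n^2\omega_n,\qquad E[U_aU_d]=O(nt),$$

for some constant $c_1$.

Let $\Xi=\hat\theta_n-\theta_n(F_w)$. The likelihood ratios are bounded and smooth in $(a,d)$, and the prior vanishes on the boundary. Integration by parts and (5.8) give

$$E[\Xi U_a]=E\,\partial_a\theta_n(F_w)=-(f(y,x)+o(1))\Delta,$$

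$$E[\Xi U_d]=E\,\partial_d\theta_n(F_w)=(1+o(1))\,n\omega_n .$$

Apply (5.9) with $U=U_d/n-\nu\Delta U_a$ and $\nu=f(y,x)/c_1$. The cross term in $EU^2$ is $O(t\Delta)=O(1/n)$. Hence

$$E\Xi^2\ge(1-o(1))\,\omega_n+\big(f(y,x)^2/c_1-o(1)\big)\Delta^2 .$$

A supremum is at least a prior average, so (i) follows.

(ii) Take $t=z_n$. Then $nt\,m(t)\le1$ and $t\le n^{-1/2}$. Expectations are now under $F$. Put $\Xi=\hat\theta_n-E\hat\theta_n$. For a perturbation $w_j$, let $1+\ell_j$ be the likelihood ratio of the whole sample. Then

$$\big|E[\Xi\ell_j]-\{\theta_n(F_{w_j})-\theta_n\}\big|\le2\beta_n,$$

$$E[\ell_i\ell_j]=\Big(1+\frac{\operatorname{Cov}_P(w_i,w_j)}{(1+Pw_i)(1+Pw_j)}\Big)^n-1 .$$

Let $w_1=\psi/4$. If $c_0$ is large enough, (5.7) and (5.8) give constants $c_2,c_3>0$ such that

$$-E[\Xi\ell_1]\ge c_2\,m(t),\qquad E\ell_1^2\le c_3\,nt\,m(t).$$

With $U=U_1:=-c_2\ell_1/(c_3nt)$, (5.9) gives $E\Xi^2\ge(c_2^2/c_3)\,m(t)/(nt)$. This is the first claim.

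If $\beta_n^2=o(\omega_n)$, choose positive $\varepsilon_n\to0$ with $\beta_n=o(\varepsilon_n\omega_n^{1/2})$. Let $w_2=d\zeta$ with $d=\varepsilon_n/(n\omega_n^{1/2})$. Then $\sup|w_2|\to0$, and

$$E[\Xi\ell_2]=(1+o(1))\,\varepsilon_n\omega_n^{1/2},\qquad E\ell_2^2\le(1+o(1))\,\varepsilon_n^2 .$$

Moreover $\operatorname{Cov}_P(w_1,w_2)=-Pw_1\,Pw_2=O(td)$ and $ntd\to0$, so $E[\ell_1\ell_2]=O(ntd)$.

Apply (5.9) with $U=U_1+\omega_n^{1/2}\ell_2/\varepsilon_n$. The cross term in $EU^2$ is $O(1/n)=o(\omega_n)$. The previous lower bound therefore increases by $(1-o(1))\omega_n$. ∎

*Proof of the Corollary.* Put $\delta_n=n^{-1/(2k+2)}$. Taylor's theorem gives $|\theta_n(F')-f'(y,x)|\lesssim\delta_n^k$ on $\mathcal N_k$. The upper bound then follows from Theorem 1(ii).

For the lower bound, repeat the proof of Theorem 2(i) with $d=0$. On $\Omega$ we have $f_w=f/(1+a\Delta)$, so $F_w\in\mathcal N_k$ for large $n$. Taking $\Xi=\hat f-f_w(y,x)$ and $U=-\nu\Delta U_a$ in (5.9) gives a lower bound of order $\Delta^2\asymp r_n$.

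The other term is classical. Let $\varphi$ be smooth and supported in $[-1,1]^2$, with $\iint\varphi=0$ and $\varphi(0,0)=1$. For small fixed $\varepsilon>0$, the density

$$f(u,v)+\varepsilon\delta_n^k\,\varphi\big((u-y)/\delta_n,(v-x)/\delta_n\big)$$

belongs to $\mathcal N_k$. It has the form $f_w$ with $Pw^2=O(\delta_n^{2k+2})=O(1/n)$. The $\chi^2$ divergence between the two sample laws is therefore bounded, while the targets differ by $\varepsilon\delta_n^k$. The two-point method (Tsybakov, 2009, Chapter 2) gives a lower bound of order $\delta_n^{2k}=n^{-k/(k+1)}$. ∎

*Proof of the Proposition.* We use Lemma 2, (5.4) and (5.6) with $b+1$ in place of $b$. On $(0,b+1]$ we have $\Lambda(u)=u$, $C(u)\asymp u$ and $W(u)\asymp u^2$. Hence $m_n=O(n^{-1}\log n)$. For both choices of $H$,

$$D^H(b+1)\le\tau\wedge(b+1)+D^J(b+1).$$

Since $P(\tau>u)\le e^{-nW(u)}$ and $P(J(u)=0)\le e^{-nC(u)}$, it follows that $E[D^H(b+1)^2]=O(1/n)$.

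As a function of $(y,x)$,

$$f^H-\theta_n=\xi_1+\int K_n(Z^H-1)\,dF-\int K_nZ^H(1-H)\,dF .$$

Only $u\le b+1$ contributes when $y\le b$. Apply Young's convolution inequality, with the kernel in $L^1$ for the second term and in $L^2$ for the third. Their expected integrated squares are $O(m_n)$ and $O(1/(nh))$. Both are $o(\log n/(nh))$.

The term $\xi_1$ is centered. Its expected integrated square lies between the values at $b'=b/2$ and $b'=b+1$ of

$$\frac{\iint K^2}h\int_0^{b'}S\,E[(Z^H)^2H/R]\,dF_Y .$$

Put $u_n=n^{-1}\log n$ for $f_n$, and $u_n=n^{-1/2}\log n$ for $\tilde f_n$. By (5.1) and (5.4) respectively, the integral over $(0,u_n]$ is $O(n^{-1}\log\log n)$. On $[u_n,b']$ the right side of (5.6) tends to zero uniformly. The integral over this range is therefore asymptotic to

$$\frac\alpha n\int_{u_n}^{b'}\frac{dF_Y}G\sim\frac{\log(1/u_n)}{(1+\lambda)n},$$

because $\alpha=\lambda/(1+\lambda)$. Finally, $\log(1/u_n)$ is asymptotic to $\log n$ for $f_n$ and to $\frac12\log n$ for $\tilde f_n$. ∎

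## REFERENCES

1. M. A. Arcones and E. Giné, On the law of the iterated logarithm for canonical U-statistics and processes, *Stochastic Process. Appl.* **58** (1995), 217–245.
2. D. G. Chapman and H. Robbins, Minimum variance estimation without regularity assumptions, *Ann. Math. Statist.* **22** (1951), 581–586.
3. A. Derumigny and J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off, *Ann. Statist.* **51** (2023), 1510–1533.
4. R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995), 59–79.
5. Ü. Gürler, Bivariate distribution and hazard functions when a component is randomly truncated, *J. Multivariate Anal.* **60** (1997), 20–47.
6. Ü. Gürler and K. Prewitt, Bivariate density estimation with randomly truncated data, *J. Multivariate Anal.* **74** (2000), 88–115.
7. N. Keiding and R. D. Gill, Random truncation models and Markov processes, *Ann. Statist.* **18** (1990), 582–602.
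8. S. Khan and E. Tamer, Irregular identification, support conditions, and inverse weight estimation, *Econometrica* **78** (2010), 2021–2042.
9. T. L. Lai and Z. Ying, Estimating a distribution function with truncated and censored data, *Ann. Statist.* **19** (1991), 417–442.
10. D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, *Monthly Notices Roy. Astronom. Soc.* **155** (1971), 95–118.
11. K. Prewitt and Ü. Gürler, Variance of the bivariate density estimator for left truncated right censored data, *Statist. Probab. Lett.* **45** (1999), 351–358.
12. E. Strzalkowska-Kominiak and W. Stute, On the probability of holes in truncated samples, *J. Statist. Plann. Inference* **140** (2010), 1519–1528.
13. W. Stute, Almost sure representations of the product-limit estimator for truncated data, *Ann. Statist.* **21** (1993), 146–156.
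14. W. Stute and J.-L. Wang, The central limit theorem under random truncation, *Bernoulli* **14** (2008), 604–622.
15. A. B. Tsybakov, "Introduction to Nonparametric Estimation," Springer, New York, 2009.
16. M. Woodroofe, Estimating a distribution function with truncated data, *Ann. Statist.* **13** (1985), 163–177.
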